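# Augmentation Covariance Determines Implicit Cross-Modal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained separately on different modalities share nearest neighbors even when they disagree on distances. Existing guarantees assume that the modalities are augmented alike at the level of semantics. We remove this assumption and compute the alignment exactly, in the limit of local augmentations on a semantic manifold at fixed temperature. For InfoNCE with any number of negatives, and for a class of pairwise objectives, every encoder with near-optimal loss learns a universal radial kernel of an explicit Riemannian metric. The augmentation enters only through its covariance. As a result, mutual $k$-nearest-neighbor alignment has an explicit positive limit that does not depend on the objectives, temperatures, training distributions or augmentation strengths. The limit equals one exactly when the two covariances are pointwise proportional, and even then CKA can tend to zero. We also treat partially shared semantics, and determine the embedding width needed for near-optimal loss, with its sharp constant. No continuity or injectivity of the encoders is assumed.

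## 1 Introduction

The Platonic Representation Hypothesis holds that models trained with different objectives, data and modalities approach a common representation (Huh et al., 2024). Later measurements qualify it. Gröger et al. (2026) find that neighbor identities agree across modalities while distances do not. Koepke et al. (2026) find that neighbor agreement decays as the evaluation set grows.

Mashiah et al. (2026) trace cross-modal alignment (CMA) to augmentation-based self-supervised learning (Aug-SSL). Their experiments show that the unimodal InfoNCE loss predicts mutual $k$-nearest-neighbor (m$k$NN) alignment. Their lower bound, however, concerns centered kernel alignment (CKA), and it needs one semantic augmentation kernel common to both modalities. Cropping an image and paraphrasing a caption have no reason to change meaning in the same way. The central question is therefore open: *why, and how much, do encoders align when their augmentations are unrelated?*

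We answer it in their model, for augmentations that move the semantics a small distance $\varepsilon$ on an $n$-dimensional manifold. The balance between attracting positives and repelling negatives spreads the learned kernel over the distance
$$h=\varepsilon^{2/(n+2)}\gg\varepsilon .$$
At that distance only the second moments of an augmentation are visible. They fix the shape of the learned neighborhoods. The objective, the data density and the augmentation strength only rescale distances within a small neighborhood. CKA detects this rescaling and m$k$NN does not.

**Contributions.** (1) We determine the optimal loss and the geometry of every near-optimal encoder, down to the augmentation scale (Thm. 1). (2) We compute the limiting m$k$NN between encoders with unrelated augmentations (Thm. 2). (3) We compute the limiting CKA, and show that private semantics send m$k$NN to zero while keeping it far above chance (Thm. 3). (4) We find the critical embedding width (Thm. 4).

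## 2 Related Work

**Theory of implicit CMA.** Huh et al. (2024) consider idealized learners that recover the same pointwise mutual information. Balestriero and LeCun (2026) prove agreement up to rotation when the positive-pair law is shared and the minimizer is unique. For different laws they give a perturbation bound, which is informative when the mismatch is small relative to an eigengap. Shi et al. (2026) show, in a finite Gibbs model, that two objectives learning one relation agree on the order of distances but not on geometry. For fixed embeddings they also conjecture that m$k$NN tends to one for locally rescaled distances, to an intermediate value for other smooth embeddings, and to zero when one model separates points that the other does not. We derive these three cases from the training losses, for positive-pair laws that may be mutually singular.

**Local geometry of Aug-SSL.** Zimmermann et al. (2021) recover latent variables when the positive-pair law has the functional form of the similarity in the loss. The closest work is Chen et al. (2026), who obtain local isometry up to scale between contrastive encoders. They assume smooth injective encoders and isotropic augmentations, and they minimize a pointwise log-determinant surrogate. We work with the contrastive loss itself and allow arbitrary anisotropy. Regularity and injectivity, outside a small set, are part of our conclusion.

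**Manifold learning.** The inverse local covariance is a known metric for diffusion maps (Singer and Coifman, 2008; Berry and Sauer, 2016). Sengupta et al. (2018) obtain localized kernels on symmetric manifolds from a convex problem over Gram matrices. Here the length scale, the profile and the metric all arise from a contrastive objective on an arbitrary closed manifold.

## 3 Theoretical Analysis: From Unrelated Augmentations to CMA

Sec. 3.1 defines the model and Sec. 3.2 states the results on alignment. All proofs are in App. A.

### 3.1 Setup

**Notations.** The semantics $m$ lie on a smooth, closed, connected $n$-manifold $\mathcal M$. We identify an observation with a pair $x=(m,u)$, where the view-specific variable $u$ is independent of $m$. An *encoder* of width $d\le\infty$ is any measurable map $e$ from observations to the unit sphere of $\mathbb R^d$, with $\mathbb R^\infty=\ell^2$. Its kernel is $K(x,x')=\langle e(x),e(x')\rangle$. We describe one modality, and add subscripts $X,Y$ when comparing two.

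**Augmentations.** As in Mashiah et al. (2026), an augmentation $x^+=(m^+,u^+)$ perturbs $m$ and redraws $u$ independently. The pair $(m,m^+)$ has a symmetric law $\pi_\varepsilon$, whose marginal is the training distribution. In expectations, $x'$ and the negatives $x_i$ are independent copies of $x$, and $K$ means $K(x,x')$.

**Assumption 1 (Local augmentations).** In some smooth background metric, $\pi_\varepsilon$ is supported on pairs at distance at most $C\varepsilon$ and has density $\varepsilon^{-n}a_\varepsilon(m,\varepsilon^{-1}\log_m m^+)$. As $\varepsilon\to0$, $a_\varepsilon$ converges uniformly to a continuous, compactly supported function $a$ on $T\mathcal M$. The limiting data density and augmentation covariance,
$$q(m)=\int a(m,\xi)\,d\xi>0,\qquad \Sigma(m)=\frac1{q(m)}\int\xi\xi^\top a(m,\xi)\,d\xi,$$
are smooth.

The shape, strength and anisotropy of the augmentation may all vary with $m$.

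**Objectives.** Put $s=1-K(x,x^+)$, and let $\beta=1/\tau$ be the fixed inverse temperature. Up to an affine normalization, the loss $L$ is one of the following.

* *InfoNCE with a fixed number $B$ of negatives* (van den Oord et al., 2018). With $\theta=B/(B+e^\beta)$,
$$L=\frac1{\beta\theta}\,\mathbb E\log\Big(1-\theta+\frac\theta B\sum_{i=1}^Be^{\beta(s+K(x,x_i))}\Big).$$
Set $\varphi(z)=\frac B{\beta\theta}\log\big(1+\frac\theta B(e^{\beta z}-1)\big)$.
* *Population InfoNCE* (Wang and Isola, 2020): $L=\mathbb Es+\beta^{-1}\mathbb E_x\log\mathbb E_{x'}e^{\beta K}$. This is a constant multiple of the normalized loss of Mashiah et al. Set $\varphi(z)=(e^{\beta z}-1)/\beta$.
* *A pairwise loss* $L=\mathbb E\psi(s)+\mathbb E\varphi(K)$. Here $\psi$ and $\varphi$ are smooth and vanish at $0$, with $\psi'(0)=1$, $\psi''\ge0$, $\varphi'(0)\ge0$ and $\varphi''>0$. Examples are the sigmoid loss and the spectral contrastive loss on unit vectors.

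In each case let $F(z)=\varphi(z)-\varphi'(0)z$.

Let $L^*_\varepsilon$ be the infimum of $L$ over encoders of all widths. A sequence of encoders, with $\varepsilon\to0$, is **efficient** if $L/L^*_\varepsilon\to1$. This is a condition on the attained loss alone.

**The profile.** For a symmetric probability measure $\rho$ on $\mathbb R^n$, let
$$\Phi_\rho(v)=\int\cos(\omega\cdot v)\,d\rho(\omega),\qquad I(\rho)=\frac12\int|\omega|^2d\rho+\int_{\mathbb R^n}F(\Phi_\rho(v))\,dv .$$
By Lemma 2, $I$ has a unique minimizer, which has a radial, continuous, compactly supported density. From now on $\rho$ denotes this density and $I_*=I(\rho)$. We write $\Phi=\Phi_\rho$, regard it also as a function of $|v|$, and put $\Psi=\sqrt{2-2\Phi}$. These objects depend only on $n$ and the objective. For the spectral loss, $F(z)=z^2/2$ and $\rho$ is a truncated paraboloid.

**The metric.** Define
$$w=\big(q\sqrt{\det\Sigma}\big)^{2/(n+2)},\qquad g=w\,\Sigma^{-1},\qquad Z=\int wq\,dm,\qquad t=\frac{\operatorname{dist}_g(m,m')}{h},$$
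where $h=\varepsilon^{2/(n+2)}$. None of these depends on the background metric.

**Evaluating CMA.** An evaluation pair $(x,y)$ shares its semantics $m$, drawn from any continuous positive density $\nu$. Its view-specific variables are drawn as in training. CKA is the population quantity, with the linear kernel or a Gaussian kernel of fixed bandwidth $\sigma$. On $N$ independent pairs, m$k$NN is the average fraction of a sample's $k$ nearest neighbors that are common to the two embeddings. Ties are broken at random. We assume that each modality satisfies
$$\varepsilon^n\le k/N=o(h^n).\tag{W}$$
Thus neighborhoods are no smaller than an augmentation and are much smaller than the range of the learned kernel.

### 3.2 Connecting the loss, m$k$NN and CKA

**Universality.** The first result concerns a single modality.

**Theorem 1 (Universality).** *The optimal loss is $L^*_\varepsilon=(ZI_*+o(1))\,h^n$. Every efficient sequence satisfies:*

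*(i) $\mathbb E\big(K-\Phi(t)\big)^2=o\big(\mathbb E\,\Phi(t)^2\big)$, where $\mathbb E\,\Phi(t)^2\asymp h^n$.*

*(ii) There are sets $G_\varepsilon$ of probability tending to $1$, and numbers $\eta_\varepsilon\to0$, such that for all $x,x'\in G_\varepsilon$,*
$$\big|\,\|e(x)-e(x')\|-\Psi(t)\,\big|\le\eta_\varepsilon\big(\Psi(t)+\varepsilon/h\big).$$

Part (ii) determines embedding distances to relative error $o(1)$ at every semantic distance from $\varepsilon$ to the diameter of $\mathcal M$. It also shows that, on $G_\varepsilon$, view-specific information moves the embedding far less than a semantic step of length $\varepsilon$ does.

**Implicit alignment.** Now give each modality its own objective, augmentation, training distribution and scale $\varepsilon\to0$. The inverse covariances $\Sigma_X(m)^{-1}$ and $\Sigma_Y(m)^{-1}$ define two norms on $T_m\mathcal M$. Take the $k$ points of a homogeneous Poisson process nearest to the origin in each norm, and let $\Omega_k(m)$ be the expected fraction they share. Let $\Omega_\infty(m)$ be the fraction of volume shared by two centered balls of equal volume, one in each norm. Finally, let $\Lambda(m)$ be the ratio of the extreme eigenvalues of $\Sigma_X^{-1}\Sigma_Y$.

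**Theorem 2 (Implicit alignment).** *Let both encoders be efficient and assume (W). If $k$ is fixed, then*
$$\mathbb E\,\mathrm mk\mathrm{NN}\ \longrightarrow\ \int\Omega_k\,d\nu\ \ge\ \int\Lambda^{-n/2}\,d\nu\ >\ 0 .$$
*If $k\to\infty$, the same holds with $\Omega_\infty$. The limit is $1$ if and only if $\Sigma_Y(m)$ is a scalar multiple of $\Sigma_X(m)$ at every $m$.*

The chance level $k/(N-1)$ tends to zero, so alignment emerges for *every* pair of local augmentations. Intuitively, an efficient encoder selects neighbors inside an ellipsoid shaped like its augmentation covariance. Fixing $k$ fixes the volume of the ellipsoid, and only the two shapes remain to be compared.

**Implicit misalignment.** Near-optimal losses leave room for two kinds of disagreement. Put $H(z)=z$ for linear CKA and $H(z)=e^{z/\sigma^2}-1$ for Gaussian CKA.

**Theorem 3 (Implicit misalignment).** *Let both encoders be efficient.*

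*(a) If $h_X/h_Y\to\lambda\in(0,\infty)$, then CKA converges to the cosine of the angle between*
$$H\big(\Phi_X(|v|_{g_X})\big)\quad\text{and}\quad H\big(\Phi_Y(\lambda|v|_{g_Y})\big)\qquad\text{in }L^2\big(T\mathcal M,\ \nu(m)^2\,dm\,dv\big).$$
*The limit is $1$ if and only if these functions coincide, which forces $g_X$ to be a constant multiple of $g_Y$. If $h_X/h_Y\to0$ or $\infty$, then $\mathrm{CKA}\to0$.*

*(b) Suppose instead that the semantics are only partly shared: $\mathcal M_X=\mathcal S\times\mathcal P_X$ and $\mathcal M_Y=\mathcal S\times\mathcal P_Y$, and evaluation pairs have a continuous positive density on $\mathcal S\times\mathcal P_X\times\mathcal P_Y$. Let $n_0=\dim\mathcal S<\bar n=\max(n_X,n_Y)$. Under (W), for some $c>0$,*
$$c\,(k/N)^{1-n_0/\bar n}\ \le\ \mathbb E\,\mathrm mk\mathrm{NN}\ \longrightarrow\ 0 .$$

For example, take the same augmentation shape in both modalities, with $\varepsilon_Y=\varepsilon_X/\log(1/\varepsilon_X)$. Then (W) can be met and both losses tend to zero, yet
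$$\mathrm mk\mathrm{NN}\to1\qquad\text{and}\qquad\mathrm{CKA}\to0 .$$
The separation between neighbors and distances reported by Gröger et al. can therefore be produced by the objective itself. Part (b) gives a mechanism for the decay reported by Koepke et al., with alignment still above chance by a factor of order at least $(N/k)^{n_0/\bar n}$.

In the other direction, equal objectives and equal $(\varepsilon,q,\Sigma)$ give $\mathrm{CKA}\to1$, even for augmentations with disjoint supports. The argument of Mashiah et al. does not reach this regime, even for a shared augmentation. Their Lemma 3 bounds the cosine between the centered kernel and the centered augmentation density by $1/(\chi\sigma_X)$, where $\sigma_X$ and $\chi$ are the norms of these two functions. Here $\sigma_X\asymp h^{n/2}$ and $\chi\asymp\varepsilon^{-n/2}$. The cosine tends to zero, and their lower bound on CKA becomes negative.

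> **Message of Section 3:** Near-optimal losses force shared neighborhoods for any two local augmentations of the same semantics. The overlap is set by the relative anisotropy of the augmentations.

## 4 Width Decides Whether the Loss Predicts CMA

Efficiency compares an encoder with encoders of every width. We now determine how wide it must be. Define
$$d_c=\frac{\operatorname{vol}\{\rho>0\}\ \operatorname{vol}_g(\mathcal M)}{(2\pi h)^n}\ \asymp\ \frac1{L_\varepsilon^*}.$$

**Theorem 4 (Critical width).**

*(a) Every efficient sequence has $\liminf d/d_c\ge1$, and some efficient sequence has $d/d_c\to1$. For every efficient sequence, a subspace of dimension at most $(1+o(1))d_c$ carries a fraction $1-o(1)$ of $\mathbb E\|e\|^2$.*

*(b) Consider population InfoNCE and widths $d\to\infty$ with $d=o(d_c)$. There are encoders $e_X$, with loss within a factor $1+o(1)$ of the infimum for width $d$, such that under (W) their expected m$k$NN with every efficient $e_Y$ on $\mathcal M$ tends to $0$.*

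Width beyond $d_c$ is asymptotically unused, and it does not change the alignment of efficient encoders. Far below $d_c$, the loss is dominated by the shortage of dimensions and no longer certifies alignment.

> **Message of Section 4:** The universal representation has a definite dimension $d_c$, of the order of the inverse optimal loss.

## 5 Conclusions and Summary

A near-optimal contrastive loss determines a Riemannian metric on the semantics and a universal kernel over it (Thm. 1). Neighbor alignment depends only on the conformal classes of the two metrics (Thm. 2). CKA also depends on their scales and on the two profiles (Thm. 3). The optimal loss is reachable from width $d_c$ onward (Thm. 4).

These are limit theorems at fixed $n$ and temperature, without rates. They concern expected losses and augmentations that fully redraw the view-specific variable. We do not address whether training reaches an efficient encoder, and we report no experiments.

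## A Proofs

### A.1 Rationale

**Theorem 1.** Lemma 1 replaces each objective by a convex energy of the kernel, and Lemma 2 analyzes the flat version of this energy. Lemma 3 patches flat solutions together. Lemma 4 proves the matching lower bound, with remainders that control the view-specific variance, the kernel error and the high frequencies. Lemma 5 converts these averages into a uniform estimate. The patching is the IMS localization of Schrödinger operator theory (Cycon et al., 1987). The passage from nonlocal to local energies is in the spirit of Bourgain et al. (2001).

**Theorems 2–4.** Neighborhoods are tiny, so even a small exceptional set could fill them. Lemma 6 excludes this by a packing argument, after which m$k$NN is computed in a tangent space. The critical width uses the moment method for Szegő-type limits (Grenander and Szegő, 1958). The narrow encoders use random Fourier features (Rahimi and Recht, 2007). Standard inequalities are stated in Sec. A.7.

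### A.2 Setting

Constants $c,C>0$ are independent of $\varepsilon$ and of the encoder, and $\varepsilon$ is always small enough. Put $\gamma=\varepsilon/h$, so that $\gamma^2=h^n$. Our Fourier transform is $\hat W(\omega)=\int W(v)e^{-i\omega\cdot v}dv$.

**Geometry.** Changing the background metric changes $\varepsilon^{-1}\log_mm^+$ by $O(\varepsilon)$ and the volume by a smooth factor. It therefore preserves Assumption 1. When treating one modality we take $g$ as the background metric. Then $q=w$, $\Sigma=q\,\mathrm{Id}$ and $Z=\int q^2dm$.

For radial $W\in L^1(\mathbb R^n)$,
$$h^{-n}\mathbb E|W(t)|\le C\|W\|_1,\qquad h^{-n}\mathbb E\,W(t)\to Z\int W.\tag{1}$$
To see this, substitute $m'=\exp_m(hv)$ inside the cut locus. The Jacobian of $\exp_m$ is bounded there and tends to $1$ at the origin, so dominated convergence applies.

**Localization.** Choose smooth $\chi_j\ge0$ with $\sum_j\chi_j^2=1$, supported in balls $B(m_j,\sqrt h)$ of bounded overlap, with $|\nabla^i\chi_j|\le Ch^{-i/2}$ for $i\le3$. Then
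$$0\le1-\sum_j\chi_j(m)\chi_j(m')=\tfrac12\sum_j\big(\chi_j(m)-\chi_j(m')\big)^2\le Cht^2.\tag{2}$$
Let $y_j=h^{-1}\log_{m_j}$, written in an orthonormal frame. Uniformly on $B(m_j,2\sqrt h)$ we have $|y_j(m)-y_j(m')|=(1+o(1))t$ and $dm=(1+o(1))h^ndy_j$.

**Energy.** Write
$$\bar e=\mathbb Ee(x),\qquad A=\mathbb Es,\qquad\mathcal E=A+\mathbb EF(K),\qquad\|U\|_h^2=h^{-n}\mathbb E\,U(x,x')^2 .$$
Note that $\mathbb EK=\|\bar e\|^2$. On $[-1,1]$ we have $c\le F''\le C$ and $F(z)\asymp z^2$.

### A.3 Universality

**Lemma 1 (Reduction to the energy).** *Every encoder satisfies*
$$\mathcal E\le L+CL^{3/2},\qquad L\le\mathcal E+C\big(\mathcal E^{3/2}+\|\bar e\|^2+\mathbb Es^2\big).$$

*Proof.* For a pairwise loss,
$$L=\mathcal E+\varphi'(0)\|\bar e\|^2+\mathbb E[\psi(s)-s],\qquad0\le\psi(s)-s\le Cs^2,\tag{3}$$
which gives both claims. For InfoNCE, put $Q=\mathbb EK^2$ and $\Theta=A+Q+\|\bar e\|^2$. Since $\Theta\le C(\mathcal E+\|\bar e\|^2)$, it suffices to prove that $\Theta\le CL$ and that (3) holds up to $O(\Theta^{3/2})$.

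Let $\upsilon(x)=|\mathbb E[K|x]|+\mathbb E[K^2|x]$. The operator $\mathsf C=\mathbb E\,e\otimes e$ has Hilbert–Schmidt norm $\sqrt Q$. Hence $\mathbb E[K^2|x]=\langle e,\mathsf Ce\rangle\le\sqrt Q$, and $\mathbb E\langle e,\bar e\rangle^2\le\sqrt Q\,\|\bar e\|^2$. It follows that
$$\upsilon\le2\sqrt\Theta,\qquad\mathbb E\upsilon^2\le2\Theta^{3/2}.\tag{4}$$

*Population InfoNCE.* We have $\log\mathbb E[e^{\beta K}|x]\ge\beta\,\mathbb E[K|x]+c\operatorname{Var}(K|x)$, because $|K|\le1$. Also $\mathbb E\operatorname{Var}(K|x)\ge Q-\|\bar e\|^2$. Thus $\Theta\le CL$, as in Lemma 1 of Mashiah et al. Next, $z=\mathbb E[e^{\beta K}-1|x]$ satisfies $|z|\le C\upsilon$ and $1+z\ge e^{-\beta}$. So $\log(1+z)=z+O(\upsilon^2)$, and (4) gives the expansion with $\psi(s)=s$.

*Finite $B$.* Write $L=\mathbb E\,\ell(s,K_1,\dots,K_B)$, where $K_i=K(x,x_i)$. Since $\theta<1$, $\ell$ is strongly convex in the variables $s+K_i\in[-1,3]$. At the origin it vanishes and has gradient $(1/B,\dots,1/B)$ in these variables. Hence
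$$L\ge A+\|\bar e\|^2+c\,\mathbb E(s+K_1)^2 .$$
Since $K_1^2\le2(s+K_1)^2+4s$, we get $\Theta\le CL$.

Given $x$, the variables $s,K_1,\dots,K_B$ are independent. Write the conditional expectation in each variable as evaluation at $0$ plus a remainder. As a functional on $C^2$, the remainder has norm at most $\mathbb E[s|x]$ for $s$, and at most $\upsilon(x)$ for each $K_i$. Expand the product of these $B+1$ expectations and apply it to the smooth function $\ell$. The terms with one remainder sum to $\mathbb E[\psi(s)+\varphi(K)|x]$, where $\psi(s)=\ell(s,0,\dots,0)$ is convex and $\psi'(0)=1$. The other terms are $O(\upsilon^2+\upsilon\,\mathbb E[s|x])$. By (4) their mean is $O(\Theta^{3/2})$. ∎

**Lemma 2 (The profile).** *The functional $I$ has a unique minimizer $\rho$. It has a radial, continuous, compactly supported density. Whenever $I(\rho')<\infty$,*
$$\frac12\int|\omega|^2d\rho'+\int\big[F(\Phi)+F'(\Phi)(\Phi_{\rho'}-\Phi)\big]\,dv\ \ge\ I_*.\tag{5}$$
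*All derivatives of $\Phi$ are bounded, and $\Psi(t)\asymp\min(t,1)$. As $t\to0$, $\Psi(t)/t\to\sqrt\kappa$, where $\kappa=\frac1n\int|\omega|^2d\rho$.*

*Proof.* A Gaussian measure has finite $I$. A minimizing sequence has bounded second moments, so a subsequence converges weakly, and its characteristic functions converge pointwise. By Fatou's lemma the limit is a minimizer. Strict convexity of $F$ gives uniqueness, and hence rotation invariance. Since $\Phi\in L^2$, the minimizer has an $L^2$ density, with $\hat\Phi=(2\pi)^n\rho$. Differentiating $I$ along the segment from $\rho$ to $\rho'$ gives (5).

Put $S(\omega)=\frac12|\omega|^2+\widehat{F'(\Phi)}(\omega)$ and $\lambda_0=\int S\rho$. By Plancherel, (5) says that $\int S\rho'\ge\lambda_0$ for every bounded, even, compactly supported density $\rho'$. So $S\ge\lambda_0$ almost everywhere, with equality almost everywhere on $\{\rho>0\}$. The function $U=F'(\Phi)-F''(0)\Phi$ is $O(\Phi^2)$ and therefore integrable. Consequently
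$$(2\pi)^nF''(0)\,\rho=\big(\lambda_0-\tfrac12|\omega|^2-\hat U\big)_+ ,$$
with $\hat U$ bounded and continuous. Thus $\rho$ is continuous and compactly supported. The remaining claims follow from Taylor's formula, together with $\Phi(v)<1$ for $v\neq0$ and $\Phi(v)\to0$ at infinity. ∎

**Lemma 3 (Upper bound).** *There are encoders depending only on $m$ with $\mathcal E\le(ZI_*+o(1))h^n$ and $\|\bar e\|^2+\mathbb Es^2=o(h^n)$.*

*Proof.* Let $\tilde\rho$ be a smooth radial probability density with compact support not containing $0$. Let $\tilde\Phi$ and $\tilde\kappa$ be defined from $\tilde\rho$ as $\Phi$ and $\kappa$ are from $\rho$. Then $\tilde\Phi$ is a Schwartz function with $\int\tilde\Phi=0$. Set
$$K(m,m')=\sum_j\chi_j(m)\chi_j(m')\,\tilde\Phi\big(y_j(m)-y_j(m')\big).$$
This kernel is continuous and positive semidefinite with unit diagonal, so it is the kernel of an encoder.

Positive pairs have $t\le C\gamma$, and $t^2$ has mean $(nZ+o(1))\gamma^2$ over them. By (2), $s=(\tilde\kappa/2+o(1))t^2$. Hence $h^{-n}A\to\frac Z2\int|\omega|^2d\tilde\rho$ and $\mathbb Es^2=O(h^{2n})$.

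Moreover, $|K|\le C(1+t)^{-n-1}$ and $K(m,\exp_mhv)\to\tilde\Phi(v)$. As in (1), $h^{-n}\mathbb EF(K)\to Z\int F(\tilde\Phi)$ and $h^{-n}\|\bar e\|^2\to Z\int\tilde\Phi=0$. Thus $h^{-n}\mathcal E\to ZI(\tilde\rho)$.

Finally, let $\tilde\rho\to\rho$ in $L^2$ with bounded supports. Then $I(\tilde\rho)\to I_*$, and a diagonal sequence proves the lemma. ∎

For an arbitrary encoder, put $f(m)=\mathbb E[e(x)|m]$ and $V=\mathbb E\|e-f\|^2=1-\mathbb E\|f\|^2$. Let $f_j$ be $\chi_jf$ in the coordinate $y_j$, extended by zero to $\mathbb R^n$. Define the measures
$$S_j(d\omega)=h^n(2\pi)^{-n}\|\hat f_j(\omega)\|^2d\omega .$$
Let $S_\varepsilon$ be the average of $\sum_jq(m_j)^2S_j$ over the orthogonal group, and set
$$\operatorname{Tail}(R)=\int_{|\omega|\ge R}\min(|\omega|^2,\gamma^{-2})\,dS_\varepsilon .$$

**Lemma 4 (Lower bound and rigidity).** *Every sequence of encoders has $\liminf h^{-n}\mathcal E\ge ZI_*$. If $h^{-n}\mathcal E\to ZI_*$, then*
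$$V=o(\gamma^2),\qquad\|K-\Phi(t)\|_h\to0,\qquad\operatorname{Tail}(R)\to0$$
*for every $R$ with $\operatorname{supp}\rho\subset\{|\omega|<R\}$.*

*Proof.* We may pass to subsequences and assume $\mathcal E\le Ch^n$. In particular $\|K\|_h\le C$.

*Step 1: positives.* Let $\mathcal D(f)=\frac12\mathbb E\|f(m)-f(m^+)\|^2$. Since $u$ and $u^+$ are independent, $A=V+\mathcal D(f)$. Expanding the squares gives
$$\sum_j\mathcal D(\chi_jf)-\mathcal D(f)=\mathbb E\Big[\Big(1-\sum_j\chi_j(m)\chi_j(m^+)\Big)\langle f(m),f(m^+)\rangle\Big],$$
which is $O(h\gamma^2)$ by (2).

In chart $j$, write a positive pair as $(y,y+\gamma\xi)$. By Assumption 1, its density with respect to $dy\,d\xi$ is at least $h^n(a(m_j,\xi)-\eta)_+$, where $\eta\to0$ uniformly in $j$. Plancherel then gives
$$\mathcal D(\chi_jf)\ge\iint(a(m_j,\xi)-\eta)_+\,\big(1-\cos(\gamma\,\omega\cdot\xi)\big)\,d\xi\,dS_j(\omega).$$
Therefore
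$$h^{-n}A\ge\gamma^{-2}V+\int P_\varepsilon\,dS_\varepsilon-o(1),\tag{6}$$
where $P_\varepsilon$ is the radial function
$$P_\varepsilon(\omega)=\min_{m,\ |\omega'|=|\omega|}\ \frac1{\gamma^2q(m)^2}\int(a(m,\xi)-\eta)_+\big(1-\cos(\gamma\,\omega'\cdot\xi)\big)\,d\xi .$$

Since $\int\xi\xi^\top a\,d\xi=q^2\,\mathrm{Id}$, we have $P_\varepsilon(\omega)\to\frac12|\omega|^2$ locally uniformly. We also have
$$P_\varepsilon(\omega)\ge c\min(|\omega|^2,\gamma^{-2}).$$
For $\gamma|\omega|$ below a small constant, this follows from Taylor's formula. For larger $\gamma|\omega|$, the set where $1-\cos(\gamma\omega'\cdot\xi)<\delta$ has measure $O(\sqrt\delta)$ in any fixed ball. The weight $(a-\eta)_+$ is bounded and has mass bounded below, so the inequality follows by fixing a small $\delta$.

By (6), $V\to0$ and the measures $S_\varepsilon$ are tight. Their mass is $\int q^2\|f\|^2dm+o(1)$, which tends to $Z$. Along a subsequence, $S_\varepsilon\to Z\rho'$ weakly, where $\rho'$ is a radial probability measure. For each $R$, (6) yields
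$$h^{-n}A\ge\gamma^{-2}V+\frac Z2\int_{|\omega|<R}|\omega|^2d\rho'+c\operatorname{Tail}(R)-o(1).\tag{7}$$
In particular, $\rho'$ has a finite second moment.

*Step 2: negatives.* Let $W$ be radial, continuous and compactly supported. In $\mathbb E[W(t)K]$ we may replace $K$ by $\langle f(m),f(m')\rangle$. Insert (2) and pass to the charts. Uniform continuity of $W$ and $q$ gives
$$h^{-n}\mathbb E[W(t)K]=\sum_jq(m_j)^2h^n\iint W(y-y')\langle f_j(y),f_j(y')\rangle\,dy\,dy'+o(1).$$
Here the error in chart $j$ is $o(1)S_j(\mathbb R^n)$, uniformly in $j$. The sum equals $\int\hat W\,dS_\varepsilon$, so
$$h^{-n}\mathbb E[W(t)K]\to Z\int W\,\Phi_{\rho'} .\tag{8}$$
By (1) and Cauchy–Schwarz, the left side is at most $C\|W\|_2$ in absolute value. Hence the radial function $\Phi_{\rho'}$ lies in $L^2$, so $I(\rho')<\infty$. By density, (8) extends to all radial $W\in L^2$.

Strong convexity gives
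$$F(K)\ge F(\Phi(t))+F'(\Phi(t))\big(K-\Phi(t)\big)+c\big(K-\Phi(t)\big)^2 .$$
Take expectations, and use (1) and (8) with $W=F'(\Phi)$. Adding (7) and applying (5), we obtain
$$h^{-n}\mathcal E\ge ZI_*-\frac Z2\int_{|\omega|\ge R}|\omega|^2d\rho'+\gamma^{-2}V+c\|K-\Phi(t)\|_h^2+c\operatorname{Tail}(R)-o(1).\tag{9}$$

*Step 3: conclusion.* Let $\varepsilon\to0$ and then $R\to\infty$ in (9). This proves the lower bound. If $h^{-n}\mathcal E\to ZI_*$, it also proves $V=o(\gamma^2)$ and $\|K-\Phi(t)\|_h\to0$. In that case (1) and (8) give $\Phi_{\rho'}=\Phi$, so $\rho'=\rho$. The integral in (9) then vanishes for the stated $R$, and $\operatorname{Tail}(R)\to0$. ∎

**Lemma 5 (From averages to all pairs).** *If $h^{-n}\mathcal E\to ZI_*$, then the conclusion of Thm. 1(ii) holds.*

*Proof.* Fix $R\ge1$ as in Lemma 4. Take a radial Schwartz function $\zeta$ with $0\le\hat\zeta\le1$, where $\hat\zeta=1$ on $|\omega|\le R$ and $\hat\zeta=0$ on $|\omega|\ge2R$. Let $f_j^1$ have Fourier transform $(1-\hat\zeta)\mathbf 1_{|\omega|<1/\gamma}\hat f_j$. Define
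$$b=\sum_j\chi_j\cdot(\zeta*f_j)\circ y_j,\qquad b_1=\sum_j\chi_j\cdot f_j^1\circ y_j,\qquad b_2=e-b-b_1 .$$
Since $\|f_j\|\le1$, we have $\|\nabla^ib\|\le Ch^{-i}$ for $0\le i\le3$. Since $f=\sum_j\chi_j\cdot f_j\circ y_j$, the term $b_2$ consists of $e-f$ and the frequencies $|\omega|\ge1/\gamma$. Plancherel, bounded overlap and Lemma 4 give
$$\int\big(\|b_1\|^2+h^2\|\nabla b_1\|^2\big)dm\le C\operatorname{Tail}(R)=o(1),$$
$$\mathbb E\|b_2\|^2\le C\big(V+\gamma^2\operatorname{Tail}(R)\big)=o(\gamma^2).$$

For $m_0\in\mathcal M$, define the local error
$$\operatorname{err}(m_0)=h^{-n}\,\mathbb E\Big[\mathbf 1_{m\in B(m_0,3h)}\Big(\|e(x)-b(m)\|^2+h^{-n}\big(K-\Phi(t)\big)^2\Big)\Big].$$
By Fubini, $\int\operatorname{err}\,dm_0\to0$. Let $\mathsf M$ be the maximal operator of Sec. A.7, and set
$$G_\varepsilon=\Big\{x:\ \max\big(\gamma^{-1}\|b_2(x)\|,\ \|b_1(m)\|,\ h\,\mathsf M\|\nabla b_1\|(m),\ \operatorname{err}(m)\big)\le\eta\Big\}.$$
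If $\eta\to0$ slowly enough, Markov's inequality and (G1) give $\mathbb P(G_\varepsilon)\to1$.

Let $x,x'\in G_\varepsilon$. By (G1),
$$\|(e-b)(x)-(e-b)(x')\|\le C\eta\,\big(\min(t,1)+\gamma\big).$$
It remains to show, uniformly, that $\big|\|b(m)-b(m')\|-\Psi(t)\big|=o(1)\min(t,1)$.

The kernel $\langle b(\cdot),b(\cdot)\rangle-\Phi(t)$ has mean square $O(\eta)$ on $B(m,3h)\times B(m',3h)$, and it is $C/h$-Lipschitz. It is therefore uniformly $o(1)$ on $B(m,2h)\times B(m',2h)$. The same holds for the pairs $(m,m)$ and $(m',m')$. Thus $\|b(m)-b(m')\|^2=\Psi(t)^2+o(1)$, which settles the case $t\ge1$.

For $t\le1$, consider
$$\Delta(v)=\|b(\exp_mhv)-b(m)\|^2-\Psi(|v|)^2,\qquad|v|\le2 .$$
This function is bounded in $C^3$ and uniformly $o(1)$. By (G2), its Hessian is $o(1)$ on $|v|\le1$. Since $\Delta(0)=0$ and $\nabla\Delta(0)=0$, we get $|\Delta(v)|=o(1)|v|^2$. Dividing by $\Psi(|v|)\ge c|v|$ completes the proof. ∎

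**Proof of Theorem 1.** Lemmas 1 and 3 give $L_\varepsilon^*\le(ZI_*+o(1))h^n$. Whenever $L=O(h^n)$, Lemma 1 gives $\mathcal E\le(1+o(1))L$. Lemma 4 then gives the matching lower bound, and shows that efficient sequences have $h^{-n}\mathcal E\to ZI_*$. Part (i) follows from Lemma 4 and (1). Part (ii) is Lemma 5. ∎

### A.4 Implicit alignment

The ratio of the evaluation density to the training density is bounded above and below. Hence Thm. 1(i) and (ii) also hold under the evaluation law. For one modality put
$$\alpha=\frac kN,\qquad r=\alpha^{1/n},\qquad D(x,x')=\frac{\operatorname{dist}_g(m,m')}r,\qquad\tilde D(x,x')=\frac{h\,\|e(x)-e(x')\|}{r\sqrt\kappa}.$$
Call the points of $G_\varepsilon$ *good* and the others *bad*. By (W), $\varepsilon\le r=o(h)$. Thm. 1(ii) and Lemma 2 then give, for each fixed $T>0$,
$$\sup\big\{|D-\tilde D|:\ x,x'\text{ good},\ \min(D,\tilde D)\le T\big\}\to0.\tag{10}$$
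Two good points within $\tilde D$-distance $T$ of any observation $z$ are thus within $D$-distance $3T$ of each other. This gives the packing bound
$$\sup_z\ \mathbb P\big(x\text{ good},\ \tilde D(x,z)\le T\big)\le CT^n\alpha,\tag{11}$$
with $C$ independent of $T$. The point $z$ may be bad.

Let $x_1,\dots,x_N$ be the evaluation sample. Let $\mathcal N$ and $\tilde{\mathcal N}$ index the $k$ nearest neighbors of $x_1$ under $D$ and $\tilde D$. Let $R_k$ be the largest $D$-distance from $x_1$ to a member of $\mathcal N$.

**Lemma 6 (Learned neighbors are geodesic neighbors).** *We have $\limsup\mathbb P(R_k>T)\le C/T$ and $\mathbb E|\tilde{\mathcal N}\setminus\mathcal N|=o(k)$.*

*Proof.* Given $x_1$, the number of other samples within $D$-distance $T$ is binomial with mean at least $cT^nk$. Chebyshev's inequality gives the first claim.

Work on the event that $x_1$ is good and $R_k\le T$. Let $\eta$ be the supremum in (10) for $T+1$, and measure all distances from $x_1$. Let $N_1$ count the bad samples with $\min(D,\tilde D)\le T+1$. Let $N_2$ count the samples with $R_k<D\le R_k+2\eta$. We claim that
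$$|\mathcal N\setminus\tilde{\mathcal N}|=|\tilde{\mathcal N}\setminus\mathcal N|\le N_1+N_2 .$$
This is clear if every member of $\mathcal N\setminus\tilde{\mathcal N}$ is bad. Otherwise, some sample outside $\tilde{\mathcal N}$ has $\tilde D\le R_k+\eta$, and so every member of $\tilde{\mathcal N}$ does too. Each member of $\tilde{\mathcal N}\setminus\mathcal N$ is then counted by $N_1$ if it is bad and by $N_2$ if it is good.

Condition on a bad sample and apply (11) to $x_1$. Together with the volume bound for $D$-balls, this shows that $N_1$ has expectation at most $C_T\,k\,\mathbb P(\text{bad})=o(k)$ on our event. Given $x_1$, $\mathcal N$ and $R_k$, the remaining samples are independent and conditioned to lie outside the ball of radius $R_k$. So $N_2$ has expectation at most $C_T\,\eta k=o(k)$ on our event. Let $T\to\infty$. ∎

**Proof of Theorem 2.** By exchangeability and Lemma 6,
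$$\mathbb E\,\mathrm mk\mathrm{NN}=k^{-1}\,\mathbb E|\mathcal N_X\cap\mathcal N_Y|+o(1).$$
Condition on $m_1=m$, and put $v_i=r^{-1}\log_mm_i$ in a fixed background metric. On bounded sets, $D_X(x_1,x_i)=|v_i|_{g_X(m)}+o(1)$, and likewise for $Y$. The tail bound on $R_k$ lets us restrict to bounded sets.

If $k$ is fixed, the points $v_i$ converge to a homogeneous Poisson process. Almost surely it has no ties in either norm, so the expected overlap tends to $\Omega_k(m)$. If $k\to\infty$, then $k^{-1}\sum_i\delta_{v_i}$ converges vaguely in probability to $\nu(m)\,dv$. Up to $o(k)$ points, the two neighbor sets then consist of the samples in two ellipsoids of volume $1/\nu(m)$. The overlap tends to $\Omega_\infty(m)$. In both cases the scalar factors $w_X(m)$ and $w_Y(m)$ do not affect the ranking. Dominated convergence gives the limit.

For the lower bound, scale the norms so that $|v|_X\le|v|_Y\le\sqrt\Lambda\,|v|_X$. A Poisson point $v$ is in both neighbor sets if the $X$-ball of radius $\sqrt\Lambda\,|v|_X$ contains fewer than $k$ other points. By (G3),
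$$k\,\Omega_k\ge\int_0^\infty\mathbb P\big(\mathrm{Poisson}(\Lambda^{n/2}z)<k\big)\,dz=k\Lambda^{-n/2}.$$
For $k=\infty$, the $Y$-ball with the volume of the unit $X$-ball has radius at least $1$. It therefore contains the $X$-ball of radius $\Lambda^{-1/2}$.

Proportional norms give $\Omega_k=1$. Suppose the norms are not proportional. Their balls of equal volume then differ, so $\Omega_\infty<1$. There are also two small open sets that the norms rank in opposite orders. With positive probability, the process has one point in each set, $k-1$ points very near $0$, and no other point in a large ball. Hence $\Omega_k<1$. Non-proportionality is an open condition on $m$, which proves the last claim. ∎

### A.5 Implicit misalignment

**Proof of Theorem 3(a).** On the sphere the Gaussian kernel is $e^{-1/\sigma^2}(1+H(K))$. So in both cases CKA is the cosine between the doubly centered kernels $H(K_X)$ and $H(K_Y)$.

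The function $H$ is Lipschitz on $[-1,1]$ and vanishes at $0$. Put $U^T=H(\Phi(t))\mathbf 1_{t\le T}$. By Thm. 1(i) and (1),
$$\lim_{T\to\infty}\limsup_{\varepsilon\to0}\|H(K)-U^T\|_h=0 .$$
Double centering is an orthogonal projection in $L^2$. It changes $U^T$ by $O_T(h^n)=o(h^{n/2})$ uniformly, whereas $U^T$ has $L^2$ norm of order $h^{n/2}$. We may therefore compute the cosine of $U_X^T$ and $U_Y^T$ without centering, and then let $T\to\infty$.

If $h_X/h_Y\to\lambda$, substitute $m'=\exp_m(h_Xv)$ in the inner product and in both norms. Dominated convergence gives the formula. A cosine of $1$ means that the two continuous functions are proportional, and evaluation at $v=0$ shows that they are equal. Their second-order terms at $v=0$ then give $\kappa_Xg_X=\lambda^2\kappa_Yg_Y$.

If $h_X/h_Y\to0$, the inner product is $O_T(h_X^n)=o\big((h_Xh_Y)^{n/2}\big)$. The remaining case is symmetric. ∎

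**Proof of Theorem 3(b).** Now $r_X=\alpha^{1/n_X}$ and $r_Y=\alpha^{1/n_Y}$. Let $E_T$ be the event that samples $1$ and $2$ satisfy both $D_X\le T$ and $D_Y\le T$. Both metrics are comparable to product metrics. So, given either sample,
$$\mathbb P(E_T\mid\text{sample})\asymp T^{n_X+n_Y-n_0}\min(r_X,r_Y)^{n_0}\,r_X^{n_X-n_0}\,r_Y^{n_Y-n_0}=T^{n_X+n_Y-n_0}\,\alpha^{2-n_0/\bar n},$$
with constants independent of $T$. By Lemma 6,
$$\mathbb E\,\mathrm mk\mathrm{NN}\le\alpha^{-1}\mathbb P(E_T)+C/T+o(1).$$
The first term tends to zero because $n_0<\bar n$. Letting $T\to\infty$ gives the limit $0$.

For the lower bound, fix a small $T$ and condition on $E_T$. The law of each of samples $1$ and $2$ changes by a density bounded independently of $T$, and the other samples are unaffected. With probability $1-o(1)$, both samples are good in both modalities. By (10) they then satisfy $\tilde D_X,\tilde D_Y\le2T$.

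By (11), in each modality the expected number of $i\ge3$ with sample $1$ good and $\tilde D(x_1,x_i)\le2T$ is at most $CTk$. For small $T$, Markov's inequality shows that sample $2$ is in both learned neighbor sets with conditional probability at least $\frac12$. Hence
$$\mathbb E\,\mathrm mk\mathrm{NN}\ge\frac{N-1}{2k}\,\mathbb P(E_T)\ge c\,\alpha^{1-n_0/\bar n}.\qquad∎$$

### A.6 The critical width

**Proof of Theorem 4(a).** *The spectrum.* Equip observations with the product of the $g$-volume and the law of $u$. For an efficient encoder, let $\mathsf K$ be the integral operator with kernel $h^{-n}K$. It is positive semidefinite and has rank at most $d$. Its eigenvalues $\lambda_i$ satisfy $h^n\sum_i\lambda_i=\operatorname{vol}_g(\mathcal M)$.

Let $\mathfrak m$ be the restriction to $(0,\infty)$ of the image of $(2\pi)^{-n}\operatorname{vol}_g(\mathcal M)\,d\omega$ under $\hat\Phi=(2\pi)^n\rho$. Its total mass is $h^nd_c$. We claim that
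$$h^n\sum_i\delta_{\lambda_i}\to\mathfrak m\quad\text{vaguely on }(0,\infty).\tag{12}$$

For radial, continuous, compactly supported $W$, let $\mathsf W$ have kernel $h^{-n}W(t)$. These operators are uniformly bounded, by Schur's test. For $p\ge2$, normal coordinates give
$$h^n\operatorname{tr}\mathsf W^p\to\operatorname{vol}_g(\mathcal M)\,W^{*p}(0)=(2\pi)^{-n}\operatorname{vol}_g(\mathcal M)\int\hat W^p .$$
Let $\zeta$ be Lipschitz with compact support in $(0,\infty)$. Approximating $\zeta(z)^2/z^2$ uniformly by polynomials yields
$$h^n\|\zeta(\mathsf W)\|_{\rm HS}^2\to(2\pi)^{-n}\operatorname{vol}_g(\mathcal M)\int\zeta(\hat W)^2 .$$
By Thm. 1(i) and (1), $h^n\|\mathsf K-\mathsf W\|^2_{\rm HS}\le C\|\Phi-W\|_2^2+o(1)$. Apply (G4) and let $W\to\Phi$ in $L^2$. This proves (12), and hence $\liminf d/d_c\ge1$.

*Concentration.* The first two moments in (12) also converge, by the trace identity and Thm. 1(i). Given $\eta>0$, choose a compact interval in $(0,\infty)$ whose interior carries all but $\eta$ of both moments of $\mathfrak m$. The operator $h^{-n}\int e\otimes e$ has the same nonzero eigenvalues as $\mathsf K$. Let $\Pi$ be its spectral projection onto this interval, and put $e^\perp=e-\Pi e$. Then
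$$\operatorname{rank}\Pi\le(1+o(1))d_c,\qquad\mathbb E\|e^\perp\|^2+\|\langle e^\perp(x),e^\perp(x')\rangle\|_h^2\le C\eta+o(1).\tag{13}$$
Letting $\eta\to0$ slowly proves the claim about subspaces.

*Construction.* Apply (13) to the encoders of Lemma 3, which are efficient. Fix $\vartheta\in(0,1)$ and take $\eta=\vartheta^{n+1}$. Let $\mathbf c(m)$ be the unit vector formed by a square partition of unity at scale $h/\vartheta$. It has at most $C\vartheta^nh^{-n}$ coordinates and is $C\vartheta/h$-Lipschitz. Its kernel lies in $[0,1]$ and vanishes for $t>C/\vartheta$. Define the encoder
$$\tilde e=\big(\Pi e,\ \|e^\perp\|\,\mathbf c\big).$$
The map $e\mapsto(\Pi e,\|e^\perp\|)$ is $1$-Lipschitz, so $\tilde s\le s+C\vartheta^2\gamma^2$.

The kernel of the second block of $\tilde e$ lies in $[0,1]$. Its mean is at most
$$\mathbb E\big[\|e^\perp(x)\|^2\mathbf 1_{t\le C/\vartheta}\big]\le(C\vartheta+o(1))h^n .$$
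With (13) and Lemma 3, this gives
$$\|\tilde K-K\|_h^2+h^{-n}\|\mathbb E\tilde e\|^2\le C\vartheta+o(1).$$
Since $|F(\tilde K)-F(K)|\le C|\tilde K-K|(|K|+|\tilde K|)$, Lemma 1 gives $L(\tilde e)\le(ZI_*+C\sqrt\vartheta+o(1))h^n$. The width of $\tilde e$ is at most $(1+C\vartheta^n+o(1))d_c$. Let $\vartheta\to0$ slowly. ∎

**Proof of Theorem 4(b).** *The loss at width $d$.* For population InfoNCE, $F(z)=\sum_{j\ge2}\beta^{j-1}z^j/j!$. We have $\mathbb EK^j=\|\mathbb Ee^{\otimes j}\|^2\ge0$ and $\mathbb EK^2=\|\mathsf C\|^2_{\rm HS}\ge1/d$. By Lemma 1, every encoder of width $d$ has $L\ge(1-o(1))\beta/(2d)$.

*A folded encoder.* Triangulate $\mathcal M$ smoothly and send the vertices to generic points of $\mathbb R^n$. Affine extension gives a Lipschitz map $\Xi:\mathcal M\to\mathbb R^n$ that is bi-Lipschitz on each simplex. Since $dh^n\to0$, we can choose $p\to0$ with $d(h/p)^n\to0$. Define $z(m)=\Xi(m)/p$ modulo $\mathbb Z^n$. The law of $z(m)$ has a density on the torus that is bounded uniformly in $p$.

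Let $J=\lfloor p/h\rfloor$ and $d'=\lfloor d/2\rfloor$. Draw $\omega_1,\dots,\omega_{d'}$ independently, each as the difference of two independent uniform points of $\{1,\dots,J\}^n$. Set
$$e_X(m)=d'^{-1/2}\big(e^{2\pi i\,\omega_l\cdot z(m)}\big)_{l\le d'}\in\mathbb C^{d'}\subset\mathbb R^d .$$
This map is $C/h$-Lipschitz, so $A\le Ch^n=o(1/d)$.

The function $\Gamma(y)=\mathbb E\cos(2\pi\,\omega_1\cdot y)$ takes values in $[0,1]$ and has integral $J^{-n}=o(1/d)$ over the torus. For $y=z(m)-z(m')$,
$$\mathbb E_\omega e^{\beta K}=\Big(1+\frac{\beta\,\Gamma(y)}{d'}+\frac{\beta^2(1+\Gamma(2y))}{4d'^2}+O(d^{-3})\Big)^{d'}\le1+\frac{\beta^2}{4d'}+C\big(\Gamma(y)+\Gamma(2y)+d^{-2}\big).$$
Average over $m,m'$ and use $L\le A+\beta^{-1}(\mathbb Ee^{\beta K}-1)$. Some choice of frequencies has $L\le(1+o(1))\beta/(2d)$.

*Its alignment.* Condition on $m_1$, on all the values $z(m_i)$, and on the tie-breaking. This determines $\tilde{\mathcal N}_X$. By the area formula, each $m_i$ with $i\ge2$ is distributed on its fiber of $z$ with mutually comparable weights. Each fiber has at least $cp^{-n}$ points, because the image of a simplex contains a ball.

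A ball of radius $Tr=o(p)$ contains at most one point of a fiber per simplex. So the expected number of members of $\tilde{\mathcal N}_X$ with $D_Y\le T$ is at most $Cp^nk$. Lemma 6, applied to $Y$, gives
$$\mathbb E\,\mathrm mk\mathrm{NN}\le Cp^n+C/T+o(1).$$
Let $\varepsilon\to0$ and then $T\to\infty$. ∎

### A.7 General inequalities

The proofs use the following standard results.

**(G1) Maximal inequalities** (see Hajłasz, 1996). On a closed connected Riemannian manifold, let $\mathsf MU(m)$ be the supremum of the averages of $|U|$ over balls centered at $m$. Then $\mathsf M$ is bounded on $L^2$, and every smooth $b$ satisfies
$$\|b(m)-b(m')\|\le C\operatorname{dist}(m,m')\big(\mathsf M\|\nabla b\|(m)+\mathsf M\|\nabla b\|(m')\big).$$
The Hilbert-valued case follows from the scalar one by projecting onto $b(m)-b(m')$.

**(G2) Interpolation.** On a fixed Euclidean ball, $\|\Delta\|_{C^2}\le C\|\Delta\|_{C^0}^{1/3}\|\Delta\|_{C^3}^{2/3}$.

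**(G3) Mecke's formula.** For a unit-rate Poisson process $\mathcal X$ and measurable $U\ge0$, we have $\mathbb E\sum_{v\in\mathcal X}U(v,\mathcal X\setminus\{v\})=\int\mathbb E\,U(v,\mathcal X)\,dv$.

**(G4) Lipschitz functions of operators.** For self-adjoint Hilbert–Schmidt operators and a Lipschitz function $\zeta$, we have $\|\zeta(\mathsf K)-\zeta(\mathsf W)\|_{\rm HS}\le\operatorname{Lip}(\zeta)\,\|\mathsf K-\mathsf W\|_{\rm HS}$.
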